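\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm F}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tto}{\rightsquigarrow}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\fd}{fd}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
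\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A Whittle Formula for Analytic Kernels]{A Fixed-Domain Whittle Formula and Efficient Maximum Likelihood Estimation for Gaussian Processes with Analytic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many kernels used in Gaussian process regression are analytic, including the radial basis function (RBF), rational quadratic, and spectral mixture kernels. General fixed-domain likelihood theory excludes them. A limit theory for noisy data was recently obtained for the isotropic RBF kernel, but it does not identify the limiting covariance. We treat stationary kernels whose spectral density is $\exp\{-(1+o(1))Q(\omega)\}$, where $Q$ is homogeneous of degree $\alpha\ge1$. We prove that Whittle's formula for the Fisher information holds once Lebesgue measure on frequencies is replaced by the Monge--Amp\`ere measure of an obstacle problem. This measure depends on neither the design density nor the noise level, and for $\alpha>1$ it does not depend on the domain either. Under conditions on the spectral tail, the global maximum likelihood estimator is consistent, asymptotically normal with the resulting covariance, and locally asymptotically minimax. The theory covers all parameters of the anisotropic rational quadratic and RBF kernels in every dimension, as well as spectral mixtures in which each component has the heaviest tail in some direction. For the RBF kernel the limiting covariance is an explicit matrix that depends only on the dimension.
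\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Gaussian process (GP) model, whether in spatial statistics or machine learning, is usually fitted by choosing a parametric family of kernels and maximizing the likelihood \citep{stein,rw}. Several of the standard families are analytic. Two examples on $\R^p$ are the radial basis function (RBF) and rational quadratic kernels,
\begin{equation}\label{eq:kernels}
 K(x)=\sigma^2\exp(-x^\top\Lambda^{-1}x/2),\qquad
 K(x)=\sigma^2(1+x^\top\Lambda^{-1}x)^{-\nu},
\end{equation}
with $\Lambda=l^2I$ in the isotropic case. A third is the spectral mixture kernel of \citet{wa}.

Suppose that one realization is observed with noise at more and more locations in a fixed bounded domain. When the spectral density decays like a power, the maximum likelihood estimator (MLE) now has a general theory \citep{cas2}. That theory excludes faster decay. For the isotropic RBF kernel, \citet{qbl} proved that the MLEs of $\sigma^2$ and $l$ converge at the optimal rates $b_n^{-p/2}$ and $b_n^{-(p+2)/2}$, where
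\[
 b_n=\log n/\log\log n .
\]
They bound the normalized Fisher information above and below and leave its convergence open. Their proof uses a triangular representation of the Taylor coefficients that is special to the RBF kernel. They ask, more generally, how the smoothness of a kernel controls what the likelihood can recover.

We answer this question for analytic kernels with a regular spectral tail. Suppose that $-\log f(\omega)\sim Q(\omega)$, where $f$ is the spectral density and $Q$ is homogeneous of degree $\alpha\ge1$. Put
\begin{equation}\label{eq:scales}
 m=\begin{cases}\lfloor\log n\rfloor,&\alpha=1,\\[2pt]
 \bigl\lfloor\frac{\alpha}{2(\alpha-1)}b_n\bigr\rfloor,&\alpha>1,\end{cases}
 \qquad\Omega=m^{1/\alpha}.
\end{equation}
We show that, to first order, the Fisher information is
\begin{equation}\label{eq:informal}
 \frac{m^p}2\int\nabla_\theta\log f_\theta(\Omega\zeta)\,
 \nabla_\theta\log f_\theta(\Omega\zeta)^\top\,\mu_Q(d\zeta),
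\end{equation}
where $\mu_Q$ is an equilibrium measure from pluripotential theory. We then prove that the global MLE is asymptotically normal and attains the corresponding efficiency bound. For the rational quadratic kernel, the MLEs of $\Lambda$, $\nu$, and $\sigma^2$ converge at the rates
\[
 (\log n)^{-(p+2)/2},\qquad(\log n)^{-p/2},\qquad(\log n)^{-p/2}\log\log n .
\]
For the RBF kernel, we obtain the limiting covariance in closed form.

The proof needs no series representation of the process. It reads off $\mu_Q$ from the leading term of a log determinant, which is insensitive to the details of the design. Because the formula holds for sequences of spectral densities, it also applies at the midpoint of two models. There it gives the global separation of likelihoods, so no separate argument is needed for each kernel.

Section~\ref{sec:back} describes the model and earlier work. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. The proofs are in the appendices.

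\section{Background and related work}\label{sec:back}

\subsection{Background}

Let $F$ be a centered stationary GP on $\R^p$ with covariance $K(x)=\int e^{i\omega\cdot x}f(\omega)\,d\omega$. We observe
\[
 Y_j=F(x_j)+\varepsilon_j,\qquad j=1,\dots,n.
\]
The locations are deterministic and may depend on $n$. The errors are i.i.d.\ $N(0,t)$ and independent of $F$, and the nugget $t$ lies in $[t_-,t_+]\subset(0,\infty)$. Thus $Y\sim N_n(0,\Sigma)$, where
\[
 \Sigma=S[f]+tI,\qquad S[f]_{jk}=\int e^{i\omega\cdot(x_j-x_k)}f(\omega)\,d\omega .
\]
The Fisher information has entries $\frac12\tr(\Sigma^{-1}\partial_a\Sigma\,\Sigma^{-1}\partial_b\Sigma)$.

The approximation of \citet{whittle} treats Fourier coefficients as independent. On a domain $D$, it assigns $(2\pi)^{-p}|D|$ degrees of freedom to each unit volume of the frequencies at which the signal exceeds the noise. For our kernels this predicts on the order of $(\log n)^{p/\alpha}$ degrees of freedom. That order is wrong for $\alpha>1$. For $\alpha=1$ the order is right, but the distribution over frequencies is wrong, as \eqref{eq:rq-density} shows.

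\subsection{Related work on kernel parameter inference}

For power-law spectra, \citet{cas1,cas2} characterizes the estimable parameters and proves efficiency of the MLE, with the classical Whittle information on grids. \citet{sw} prove local asymptotic normality for spectral tail parameters on grids, and \citet{qmat} treat the Mat\'ern kernel with a nugget. \citet{bf} study the finitely smooth members of the generalized Cauchy family, which do not include the rational quadratic kernel.

For analytic kernels, \citet{ql} prove identifiability. \citet{ll} prove consistency of sieve MLEs for RBF fields on a lattice, and \citet{pk} study lengthscale estimation for a fixed response function. The closest work is \citet{qbl}. We take three ideas from it: the recovery of about $b_n$ orders of Taylor coefficients, a low-rank approximation common to all parameters, and the passage from an affinity bound to the global MLE by the method of \citet{ih}. We know of no earlier fixed-domain limit law for the MLE of a rational quadratic or spectral mixture kernel.

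The measure $\mu_n$ defined below is a rescaled form of the Fourier ridge leverage function of \citet{avron}. Up to scaling, its total mass is the effective dimension, whose maximal order over designs is found by \citet{jat}. \citet{widom} obtained eigenvalue asymptotics on an interval, and there too exponential spectral decay is a critical case that involves elliptic integrals. Monge--Amp\`ere masses also govern widths of holomorphic function classes \citep{bn}. Our main analytic input is the determinant theorem of \citet{bb}. The step from determinants to measures by convexity follows \citet{bbw}, the perturbation of the symbol is a classical device \citep{gs}, and the restricted range estimate is standard in weighted approximation \citep{st}.

\section{Theory}\label{sec:theory}

\subsection{Problem setup, assumptions, and notations}

Fix $\alpha\ge1$ and a constant $A\ge2$, and define $m$ and $\Omega$ by \eqref{eq:scales}. Constants $c,C$ do not depend on $n$. We write $\norm\cdot_\op$, $\norm\cdot_\Fr$, and $\norm\cdot_1$ for the operator, Frobenius, and trace norms. The fill distance of a set $E$ is $\fd_n(E)=\sup_{x\in E}\min_j|x-x_j|$.

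\begin{assumption}[Design]\label{ass:design}
The locations lie in a compact convex set $D$ with nonempty interior, and $\fd_n(D)\le n^{-1/p+o(1)}$.
\end{assumption}

This holds for grids, and almost surely for independent sampling from a density bounded below on $D$. No minimum spacing is required. By stationarity we take $0$ to be interior to $D$.

Let $\mathcal F$ be the class of measurable functions that satisfy
\begin{equation}\label{eq:class}
 A^{-1}e^{-A|\omega|^\alpha}\le f(\omega)\le A|\omega|^{1/A-p}e^{-|\omega|^\alpha/A}.
\end{equation}
A pole at the origin, and hence long memory, is allowed. In the proofs $f$ need not be even, in which case $\Sigma$ is Hermitian. A sequence $f_n\in\mathcal F$ has \emph{profile} $Q$ if $Q$ is continuous and
\[
 -m^{-1}\log f_n(\Omega\zeta)\to Q(\zeta)\quad\text{locally uniformly on }\R^p\setminus\{0\}.
\]
Then $|\zeta|^\alpha/A\le Q(\zeta)\le A|\zeta|^\alpha$. The profile is \emph{homogeneous} if $Q(s\zeta)=s^\alpha Q(\zeta)$ for $s>0$.

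We abbreviate plurisubharmonic to psh, and normalize $dd^c$ so that $dd^c\log|z|=\delta_0$ on $\CC$. The support function of $D$ is $H_D(y)=\max_{x\in D}x\cdot y$.

\begin{definition}[Information measure]\label{def:mu}
Let $\varphi$ be continuous and bounded below on $\R^p$, and bounded if $\alpha=1$. A \emph{competitor} is a psh function $u$ on $\CC^p$ such that $2u\le\varphi$ on $\R^p$ and
\[
 u(z)\le\log^+|z|+O(1)\ \text{ if }\alpha>1,\qquad
 u(z)\le H_D(\im z)+O(1)\ \text{ if }\alpha=1.
\]
Let $V_\varphi$ be the upper semicontinuous regularization of the supremum of all competitors, and put $\MA(\varphi)=(dd^cV_\varphi)^p/p!$. For a homogeneous profile $Q$, the \emph{information measure} is
\[
 \mu_Q=\MA(Q)\ \text{ if }\alpha>1,\qquad
 \mu_Q=\mathbf 1_{\{Q<1\}}\MA(Q\wedge1)\ \text{ if }\alpha=1.
\]
\end{definition}

This is a finite, compactly supported measure on $\R^p$. It gives no mass to pluripolar sets, such as the zero set of a nonzero real analytic function on a connected open set.

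Let $w(\zeta)=2+|\zeta|+|\log|\zeta||$. For real functions, write $g_n\tto g$ if $|g_n|\le Cw^C$ and, off some closed pluripolar set, $g$ is continuous and $g_n\to g$ locally uniformly. A \emph{sector} is the intersection of a nonempty open cone in $\R^p$ with an open ball centered at $0$. A function is \emph{visible} if it is nonzero on some sector, apart from a pluripolar set.

Now let $\{f_\theta:\theta\in\Theta\}$ be even spectral densities. The set $\Theta$ is compact and convex, and the true value $(\theta_0,t_0)$ is interior to $\Theta\times[t_-,t_+]$.

\begin{assumption}[Kernel family]\label{ass:family}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textbf{Tail.} Each $f_\theta$ belongs to $\mathcal F$. As $\Omega\to\infty$, $-\Omega^{-\alpha}\log f_\theta(\Omega\zeta)$ converges, uniformly in $\theta$ and $|\zeta|=1$, to a jointly continuous function $Q_\theta(\zeta)$. We extend $Q_\theta$ homogeneously.
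\item \textbf{Scores.} For $\Omega\ge2$ there are matrices $R_\Omega$, with $\norm{R_\Omega}_\op\le A\log\Omega$ and $\norm{R_\Omega^{-1}}_\op\le A\Omega^A$, such that
\[
 G_\Omega(h,\zeta)=\log f_{\theta_0+R_\Omega h}(\Omega\zeta)-\log f_{\theta_0}(\Omega\zeta),
 \qquad\theta_0+R_\Omega h\in\Theta,
\]
has continuous first and second $h$-derivatives bounded by $Aw(\zeta)^A$. As $\Omega\to\infty$ and $h\to0$, $\nabla_hG_\Omega(h,\cdot)\tto\gamma$. For every $e\ne0$, the function $e^\top\gamma$ is visible.
\item \textbf{Identification.} If $\Omega_i\to\infty$ and $\inf_i|h_i|>0$, then along a subsequence $\tanh\{G_{\Omega_i}(h_i,\cdot)/2\}\tto g$ for some visible $g$.
\end{enumerate}
\end{assumption}

These conditions say that the parameter can be read from the spectral density at high frequencies. They involve neither the design nor the likelihood.

\subsection{The Whittle formula}

For $f\in\mathcal F$, $t\in[t_-,t_+]$, and a real function $g$, put
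\begin{equation}\label{eq:B}
 B[g]=\Sigma^{-1/2}S\bigl[f\,g(\cdot/\Omega)\bigr]\Sigma^{-1/2}.
\end{equation}
If two parameters have spectral scores $\partial_a\log f=g(\cdot/\Omega)$ and $\partial_b\log f=g'(\cdot/\Omega)$, their Fisher information is $\frac12\tr(B[g]B[g'])$. The next theorem is therefore the precise form of \eqref{eq:informal}.

\begin{theorem}[Fixed-domain Whittle formula]\label{thm:whittle}
Suppose that Assumption~\ref{ass:design} holds. Let $f_n\in\mathcal F$ have a homogeneous profile $Q$, let $t_n\in[t_-,t_+]$, and define $B$ with $(f,t)=(f_n,t_n)$. If $g_n\tto g$ and $g_n'\tto g'$, then
\[
 m^{-p}\tr\bigl(B[g_n]B[g_n']\bigr)\longrightarrow\int gg'\,d\mu_Q .
\]
Moreover, $\int g^2\,d\mu_Q>0$ whenever $g$ is visible.
\end{theorem}

\subsection{MLE asymptotics}

Let $(\widehat\theta_n,\widehat t_n)$ be any measurable global maximizer of the likelihood over $\Theta\times[t_-,t_+]$. We use the local coordinates
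\[
 \xi=(\xi',\xi_t)=\bigl(m^{p/2}R_\Omega^{-1}(\theta-\theta_0),\ \sqrt n\,(t-t_0)\bigr)\in\R^k .
\]
In these coordinates, $\widehat\xi_n$ is the MLE, $J_n(\xi)$ is the Fisher information, and $J_n=J_n(0)$.

\begin{theorem}[MLE asymptotics]\label{thm:mle}
Suppose that Assumptions~\ref{ass:design} and~\ref{ass:family} hold.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Fisher information.} $J_n$ converges to the positive definite matrix
\[
 J=\diag\bigl(J_0,(2t_0^2)^{-1}\bigr),\qquad
 J_0=\frac12\int\gamma\gamma^\top d\mu_{Q_{\theta_0}}.
\]
\item \textbf{Consistency and asymptotic normality.} The MLE is consistent, and $\widehat\xi_n\Rightarrow N_k(0,J^{-1})$.
\item \textbf{Confidence regions.} The Wald statistic satisfies $\widehat\xi_n^{\,\top}J_n(\widehat\xi_n)\widehat\xi_n\Rightarrow\chi_k^2$.
\item \textbf{Weaker designs.} In place of Assumption~\ref{ass:design}, suppose only that the locations are bounded and that $\fd_n(D_0)\le Cn^{-\kappa}$ for some cube $D_0$ and some $\kappa>0$. Then $cI\preceq J_n\preceq CI$ for large $n$, $J_n^{1/2}\widehat\xi_n\Rightarrow N_k(0,I)$, and (iii) still holds.
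\end{enumerate}
\end{theorem}

The design condition in part (iv) is that of \citet{qbl}.

\subsection{Minimax optimality}

The MLE is optimal in its constant as well as in its rate.

\begin{theorem}[Local asymptotic minimaxity]\label{thm:minimax}
Suppose that Assumptions~\ref{ass:design} and~\ref{ass:family} hold. Let $\mathcal W\ge0$ be a bounded, continuous, symmetric loss with convex sublevel sets. Every sequence of estimators $\widetilde\xi_n$ satisfies
\[
 \lim_{H\to\infty}\liminf_{n\to\infty}\sup_{|\xi|\le H}
 \E_\xi\mathcal W(\widetilde\xi_n-\xi)\ge\int\mathcal W\,dN_k(0,J^{-1}).
\]
The MLE attains equality, also with $\limsup$ in place of $\liminf$.
\end{theorem}

\subsection{Some useful corollaries}

In this subsection Assumption~\ref{ass:design} holds, and the nugget is estimated jointly with the kernel parameters. The matrices $\Lambda$ are positive definite and range over a fixed linear space, such as the scalar, diagonal, or all symmetric matrices. The kernel parameters range over any compact set of admissible values that has the truth in its interior.

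\subsubsection{The rational quadratic kernel}
For the second kernel in \eqref{eq:kernels}, with any $\nu>0$, put
\[
 e^\tau=\frac{\sigma^2(\det\Lambda)^{1/2}}{2^\nu(2\pi)^{(p-1)/2}\Gamma(\nu)},\qquad
 Q_0(\zeta)=(\zeta^\top\Lambda_0\zeta)^{1/2}.
\]
Let $\mathbf K(\varkappa)=\int_0^{\pi/2}(1-\varkappa^2\sin^2y)^{-1/2}dy$.

\begin{corollary}\label{cor:rq}
Theorems~\ref{thm:mle} and~\ref{thm:minimax} apply with $\alpha=1$, and
\[
 m^{p/2}\Bigl(m(\widehat\Lambda-\Lambda_0),\ \widehat\nu-\nu_0,\
 \widehat\tau-\tau_0+(\widehat\nu-\nu_0)\log m\Bigr)\Longrightarrow N(0,J_0^{-1}),
\]
where
\[
 h^\top J_0h=\frac12\int\Bigl\{-\frac{\zeta^\top h_\Lambda\zeta}{2Q_0(\zeta)}
 +h_\nu\log Q_0(\zeta)+h_\tau\Bigr\}^2\mu_{Q_0}(d\zeta).
\]
In particular, $m^{p/2}\log(\widehat\sigma^2/\sigma_0^2)/\log m=-m^{p/2}(\widehat\nu-\nu_0)+o_\PP(1)$. If $p=1$, $\Lambda_0=l^2$, and $D$ has length $L$, then
\begin{equation}\label{eq:rq-density}
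 \mu_{Q_0}(d\zeta)=\frac l{\pi^2}\arsinh\Bigl(\frac{\sqrt{a^2/\zeta^2-1}}\varkappa\Bigr)
 \mathbf 1_{\{|\zeta|<a\}}\,d\zeta,\quad
 \varkappa=\sech\frac{\pi L}{2l},\quad a=\frac\pi{2l\,\mathbf K(\varkappa)}.
\end{equation}
\end{corollary}

In machine learning the isotropic kernel is usually written with the lengthscale $l/\sqrt{2\nu}$. When $\nu$ is estimated, that lengthscale converges more slowly than $l$ by a factor of $\log n$.

\subsubsection{Spectral mixtures and sums of RBF kernels}
Consider
\begin{equation}\label{eq:mixture}
 f_\theta(\omega)=\sum_{j=1}^q\sum_{s\in\mathcal S_j}
 \exp\bigl(\tau_j+s\,\beta_j\cdot\omega-\tfrac12\omega^\top\Lambda_j\omega\bigr).
\end{equation}
The number and types of the components are fixed. An RBF component has $\mathcal S_j=\{0\}$ and no parameter $\beta_j$. A modulated component has $\mathcal S_j=\{-1,1\}$ and true value $\beta_{0j}\ne0$. We choose the labels and signs of the MLE so that it is nearest to $\theta_0$.

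\begin{corollary}\label{cor:mix}
Suppose that for each $j$ there is a direction $\zeta$ with $\zeta^\top\Lambda_{0j}\zeta<\zeta^\top\Lambda_{0i}\zeta$ for all $i\ne j$. Then Theorems~\ref{thm:mle} and~\ref{thm:minimax} apply with $\alpha=2$. The vectors
\[
 b_n^{p/2}\bigl(\widehat\tau_j-\tau_{0j},\ b_n^{1/2}(\widehat\beta_j-\beta_{0j}),\
 b_n(\widehat\Lambda_j-\Lambda_{0j})\bigr),\qquad j=1,\dots,q,
\]
converge jointly to independent nondegenerate normal vectors, whose laws do not depend on $D$, the design, or $t_0$.
\end{corollary}

The hypothesis is automatic for $q=1$, which includes the anisotropic RBF kernel.

\subsubsection{The isotropic RBF kernel}

\begin{corollary}\label{cor:rbf}
For the first kernel in \eqref{eq:kernels} with $\Lambda=l^2I$,
\[
 \begin{pmatrix}b_n^{p/2}\log(\widehat\sigma^2/\sigma_0^2)\\[2pt]
 b_n^{p/2+1}\log(\widehat l/l_0)\end{pmatrix}
 \Longrightarrow N_2\left(0,\ (p+1)!\begin{pmatrix}2&1\\1&\frac{p+1}{2p}\end{pmatrix}\right).
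\]
The correspondingly normalized Fisher information converges to the inverse of this covariance matrix.
\end{corollary}

\subsection{Proof outline and key ideas}

\textbf{The obstacle problem.}
A linear statistic with coefficients $v$ has transfer function $\phi_v(\omega)=\sum_jv_je^{-i\omega\cdot x_j}$ and variance
\[
 v^*\Sigma v=\int|\phi_v|^2f\,d\omega+t|v|^2.
\]
Suppose that the variance is one, and consider the psh function $m^{-1}\log|\phi_v(\Omega z)|$. The signal term keeps it roughly below $Q/2$ on $\R^p$. For $\alpha=1$, the noise term keeps it roughly below $1/2$, and $D$ limits its growth. For $\alpha>1$, the function $\phi_v$ is essentially an arbitrary polynomial of degree $m$. These are the constraints in Definition~\ref{def:mu}.

\textbf{From determinants to information.}
Define a positive measure $\mu_n$ by
\begin{equation}\label{eq:mun}
 \int g\,d\mu_n=m^{-p}\tr B[g].
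\end{equation}
It is the derivative of a convex log determinant. We compare the problem with polynomial Gram matrices when $\alpha>1$, and with Toeplitz matrices of coarse grids when $\alpha=1$. This gives $\mu_n\to\mu_Q$. The limit is unchanged when $f$ is multiplied by $1+sg(\cdot/\Omega)$, and expanding in $s$ gives the limit of $m^{-p}\tr B[g]^2$.

\textbf{From information to the MLE.}
The Bhattacharyya distance between two centered Gaussian laws is bounded below by a multiple of a Fisher information at their midpoint. The relevant spectral score is the bounded function $\tanh(G_\Omega/2)$. Theorem~\ref{thm:whittle} therefore separates near and distant parameters at once. Chaining and a local quadratic expansion finish the proof.

\section{Discussion and future work}\label{sec:disc}

For the kernels studied here, first-order inference is governed by one measure on frequencies. Exponential spectral decay is the boundary case. At that rate the domain enters the limit, and at the faster rates it drops out.

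The results are asymptotic, and we give no rate for the convergence $J_n\to J$. Since $m$ grows at most logarithmically, standard errors at realistic sample sizes should come from the exact Fisher information. Theorem~\ref{thm:mle}(iii) justifies this in the parametrizations used here.

Assumption~\ref{ass:family} excludes parameters that leave no trace in the spectral tail, such as the longer lengthscale in a sum of two isotropic RBF kernels. They would require a version of Theorem~\ref{thm:whittle} at bounded frequencies. We also do not treat $0<\alpha<1$, unknown $\alpha$, or noiseless data. For $\alpha=1$ on a nonconvex domain, Theorem~\ref{thm:mle}(iv) gives rates and normality, but the limiting measure remains to be identified.

\appendix
\section*{Appendices: Overview}

Appendix~\ref{app:lemmas} states the quoted results and the lemmas. Appendix~\ref{app:main} derives the theorems and corollaries, and Appendix~\ref{app:proofs} proves the lemmas. Bounds are asserted for large $n$, and all limit statements also apply along subsequences.

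\section{Lemmas}\label{app:lemmas}

\subsection{Quoted results}

Let $\mathcal P_d$ be the space of complex polynomials of degree at most $d$, and let $\norm P_E=\sup_E|P|$. The Green function $\mathfrak g(z)=\log|z+\sqrt{z^2-1}|$ of $[-1,1]$ satisfies $\arsinh|\im z|\le\mathfrak g(z)\le\arsinh|z|$. Below, $P\in\mathcal P_d$, and $E$ is a fixed compact convex set with $0$ in its interior.

\begin{enumerate}[label=(P\arabic*)]
\item We have $\norm{\nabla P}_E\le Cd^2\norm P_E$ \citep{wil}. Hence $|P|\ge\norm P_E/2$ on a ball of radius $cd^{-2}$ inside $E$, and $\norm P_E^2\le Cd^{2p}\int_E|P|^2$.
\item Bernstein's inequality gives $|P(z)|\le\norm P_{[-1,1]^p}\exp\{d\sum_k\mathfrak g(z_k)\}$. Hence the coefficients of $P$ are at most $e^{Cd}\norm P_E$. Applied along rays, it gives $\norm P_E\le e^{Cd\sqrt\eta}\norm P_{(1-\eta)E}$ for $0<\eta\le1/2$.
\item A univariate $P$ that is bounded by one at $N+1$ equally spaced points, with $N\ge d$, is bounded by $Ce^{Cd^2/N}$ between them \citep{cr}.
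\end{enumerate}
Under Assumption~\ref{ass:design}, the ball in (P1) for $E=D$ contains at least $c\{d^2\fd_n(D)\}^{-p}$ locations. Therefore, uniformly for $d\le C\log n$,
\begin{equation}\label{eq:norming}
 n^{1-o(1)}\norm P_D^2\le\sum_j|P(x_j)|^2\le n\norm P_D^2 .
\end{equation}

For (M1) and (M2) below, see \citet{bt} and \citet{klimek}.
\begin{enumerate}[label=(M\arabic*)]
\item For locally bounded psh $V$, the measure $(dd^cV)^p$ charges no pluripolar set, and its local mass is bounded in terms of local bounds on $V$. It is weakly continuous under uniform limits and under almost everywhere increasing limits. If it vanishes near a closed ball, then a pluriharmonic function that is at most $V$ on the sphere is at most $V$ on the ball.
\item Real cubes are locally regular, so the envelope for a continuous obstacle is itself a competitor. By balayage, $\MA(\varphi)$ is carried by $\{x\in\R^p:2V_\varphi(x)=\varphi(x)\}$.
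\item Let $(\mathcal K,\mathsf P)$ be either a real cube and the standard simplex, or the unit torus and a lattice polytope with nonempty interior. Let $\lambda$ be normalized Lebesgue measure on $\mathcal K$. For continuous $\varphi$ on $\mathcal K$, put
\[
 \mathcal D_m(\varphi)=\log\det\Bigl(\int_{\mathcal K}z^a\bar z^be^{-m\varphi}\,d\lambda\Bigr)_{a,b\in m\mathsf P\cap\Z^p}.
\]
Let $\widetilde V_\varphi$ be the regularized envelope of the psh functions on $\CC^p$, or on $(\CC\setminus\{0\})^p$ in the torus case, with $2u\le\varphi$ on $\mathcal K$ and $u\le H_{\mathsf P}(\log|z_1|,\dots,\log|z_p|)+O(1)$. Then, for continuous $g$,
\[
 \frac{\mathcal D_m(\varphi-g)-\mathcal D_m(\varphi)}{m^{p+1}}
 \longrightarrow\frac1{p!}\int_0^1\!\!\int g\,(dd^c\widetilde V_{\varphi-sg})^p\,ds .
\]
\end{enumerate}
Statement (M3) is Theorems A and B of \citet{bb}, applied to the big line bundle that $\mathsf P$ defines on a smooth toric variety. Both choices of $\lambda$ have the required Bernstein--Markov property for every continuous weight; see \citet{bbw} and \citet{blpw}.

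Two further observations will be used. First, $|V_\varphi-V_{\varphi'}|\le\norm{\varphi-\varphi'}_\infty/2$, so $\MA(\varphi)$ is weakly continuous in $\varphi$. Second, for $\alpha=1$, the Phragm\'en--Lindel\"of principle on the half-planes $\{x+sy:\im s>0\}$ shows that every competitor satisfies
\begin{equation}\label{eq:PL}
 u(z)\le H_D(\im z)+\sup\nolimits_{\R^p}u .
\end{equation}

Finally, let $r>k$, and let $Z$ be a continuous process on a compact convex set $\Gamma\subset\R^k$ of diameter at most $\sqrt k$. If $\E|Z(\xi)|^r\le\delta\le1$ and $\norm{Z(\xi)-Z(\tilde\xi)}_{L^r}\le C|\xi-\tilde\xi|$ on $\Gamma$, then \citep[Lemma A.5]{qbl}
\begin{equation}\label{eq:maximal}
 \E\sup\nolimits_\Gamma|Z|^r\le C'\delta^{1-k/r}.
\end{equation}

\subsection{Auxiliary lemmas}

The first two lemmas hold for every design in $D$, uniformly in $f\in\mathcal F$ and $t\in[t_-,t_+]$.

\begin{lemma}[Polynomial reduction]\label{lem:poly}
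Fix $q\ge0$. There are positive integers $k_0,k_1,k_2$ with the following properties. Put $\mathcal B=\{|\omega|\le k_0(\log n)^{1/\alpha}\}$, $d=k_1m$, and $\mathrm e_d(y)=\sum_{j\le d}y^j/j!$. Then
\begin{equation}\label{eq:taylor}
 \sup_{x\in D}\int\bigl|e^{-i\omega\cdot x}-\mathbf 1_{\mathcal B}(\omega)\,\mathrm e_d(-i\omega\cdot x)\bigr|^2
 w(\omega/\Omega)^qf(\omega)\,d\omega\le n^{-10}.
\end{equation}
If $P\in\mathcal P_d$ and $\int_{\mathcal B}|P|^2f\le3$, then
\begin{align}
 \norm P_{[-\rho,\rho]^p}&\le Cm^pe^{C\rho^\alpha},&&1\le\rho\le\Omega,\label{eq:cube}\\
 |P(\omega)|^2f(\omega)&\le e^{-|\omega|^\alpha/(2A)},&&|\omega|\ge k_2\Omega.\label{eq:range}
\end{align}
\end{lemma}

\begin{lemma}[Norm bounds]\label{lem:norms}
For every $q\ge0$, we have $\int w^q\,d\mu_n\le C_q$ and $\norm{B[w^q]}_\op\le C_q(\log m)^q$. For real $g$ with $|g|\le Cw^C$,
\[
 \norm{B[g]}_\Fr^2\le m^p\!\int g^2\,d\mu_n,\qquad
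 \norm{B[g]}_1\le m^p\!\int|g|\,d\mu_n,\qquad
 \norm{B[g]}_\op\le\norm g_\infty .
\]
\end{lemma}

\begin{lemma}[Support of the information measure]\label{lem:support}
Let $Q$ be a homogeneous profile. Then $\mu_Q$ gives positive mass to every sector. If $\alpha=1$, then $\MA(Q\wedge1)$ gives no mass to $\{Q=1\}$.
\end{lemma}

\begin{lemma}[Convergence of the measures]\label{lem:conv}
In the setting of Theorem~\ref{thm:whittle}, $\int g\,d\mu_n\to\int g\,d\mu_Q$ for every $g\in C_c(\R^p\setminus\{0\})$.
\end{lemma}

Let $U_n$ be the convex set over which $\xi$ ranges, and let $P_\xi$ be the law of $Y$. The affinity is $\Aff(P,P')=\int\sqrt{dP\,dP'}$.

\begin{lemma}[Affinity separation]\label{lem:aff}
Under Assumptions~\ref{ass:design} and~\ref{ass:family}, for all $\xi\in U_n$,
\[
 -\log\Aff(P_\xi,P_0)\ge c\{\min(m^p,|\xi'|^2)+\xi_t^2\}-C .
\]
\end{lemma}

\section{Proofs of the main results}\label{app:main}

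\subsection{Proof of Theorem~\ref{thm:whittle}}

\begin{proof}
The weight $w$ tends to infinity at $0$ and at $\infty$. Lemma~\ref{lem:norms} thus gives tightness of $\mu_n$ on $\R^p\setminus\{0\}$ and uniform integrability of every power of $w$. Since $\mu_Q$ charges no pluripolar set, Lemma~\ref{lem:conv} extends to
\begin{equation}\label{eq:first}
 \int g_n\,d\mu_n\to\int g\,d\mu_Q\qquad\text{whenever }g_n\tto g.
\end{equation}

First let $g\in C_c(\R^p\setminus\{0\})$, $B=B[g]$, and $0<s\norm g_\infty<1/2$. The functions $f_n\{1+sg(\cdot/\Omega)\}$ satisfy \eqref{eq:class} with a larger $A$ and have the same profile $Q$. Their covariance matrices are $\Sigma^{1/2}(I+sB)\Sigma^{1/2}$. Applying Lemma~\ref{lem:conv} to them, with the test function $g/(1+sg)$, gives
\[
 m^{-p}\tr\{B(I+sB)^{-1}\}\to\int\frac g{1+sg}\,d\mu_Q .
\]
Subtract this from $m^{-p}\tr B\to\int g\,d\mu_Q$ and divide by $s$:
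\[
 m^{-p}\tr\{B^2(I+sB)^{-1}\}\to\int\frac{g^2}{1+sg}\,d\mu_Q .
\]
Because $\norm B_\op\le\norm g_\infty$, letting $s\downarrow0$ shows that $m^{-p}\tr B^2\to\int g^2\,d\mu_Q$.

Now let $g_n\tto g$, and choose $\tilde g\in C_c(\R^p\setminus\{0\})$ close to $g$ in $L^2(\mu_Q)$. By Lemma~\ref{lem:norms} and \eqref{eq:first},
\[
 \limsup m^{-p}\norm{B[g_n]-B[\tilde g]}_\Fr^2\le\int(g-\tilde g)^2\,d\mu_Q .
\]
Hence $m^{-p}\norm{B[g_n]}_\Fr^2\to\int g^2\,d\mu_Q$, and polarization gives the formula. Positivity for visible $g$ follows from Lemma~\ref{lem:support}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:mle} and~\ref{thm:minimax}}

\begin{proof}
Let $\Sigma_\xi$ be the covariance of $P_\xi$, and let $L_n(\xi)=\log(dP_\xi/dP_0)$. We write $\epsilon_n$ for any quantity of the form $Cm^{-p/2}(\log m)^C$. We use repeatedly that $\norm{X^\top MX-\tr M}_{L^r}\le C_r\norm M_\Fr$ for a standard normal vector $X$.

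\textbf{Derivative bounds.}
The first and second derivatives of $\Sigma_\xi$ in $\xi'$, whitened at $\xi$, are $m^{-p/2}B[\partial_aG_\Omega]$ and $m^{-p}B[\partial_{ab}G_\Omega+\partial_aG_\Omega\,\partial_bG_\Omega]$. The derivative of $\Sigma_\xi$ in $\xi_t$ is $n^{-1/2}I$. Since $B[g]$ is monotone in $g$, Lemma~\ref{lem:norms} gives, uniformly on $U_n$,
\begin{equation}\label{eq:deriv}
\begin{gathered}
 \norm{\Sigma_\xi^{-1/2}\partial_a\Sigma_\xi\,\Sigma_\xi^{-1/2}}_\op\le\epsilon_n,\qquad
 \norm{\Sigma_\xi^{-1/2}\partial_a\Sigma_\xi\,\Sigma_\xi^{-1/2}}_\Fr\le C,\\
 \norm{\Sigma_\xi^{-1/2}\partial_{ab}\Sigma_\xi\,\Sigma_\xi^{-1/2}}_\Fr\le\epsilon_n .
\end{gathered}
\end{equation}

\textbf{Part (i).}
By Theorem~\ref{thm:whittle} and Assumption~\ref{ass:family}(ii), the $\xi'$ block of $J_n$ converges to $J_0$, and $J_0$ is positive definite. The trace norm bound in Lemma~\ref{lem:norms} shows that the cross terms are $O(m^{p/2}n^{-1/2})$. Finally, $0\preceq I-t\Sigma^{-1}=B[1]\preceq I$ has trace $O(m^p)$, so
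\begin{equation}\label{eq:nugget}
 n^{-1}\tr\Sigma^{-2}=t^{-2}+o(1)\qquad\text{uniformly in }f\text{ and }t.
\end{equation}

\textbf{Localization.}
Let $r=k+1$ and $Z_n=e^{L_n/(2r)}$, so that $\E_0Z_n(\xi)^r=\Aff(P_\xi,P_0)$. By the Cauchy--Schwarz inequality and \eqref{eq:deriv},
\[
 \E_0|\nabla Z_n(\xi)|^r\le\E_0\bigl[e^{L_n(\xi)/2}|\nabla L_n(\xi)|^r\bigr]
 \le\bigl(\E_\xi|\nabla L_n(\xi)|^{2r}\bigr)^{1/2}\le C .
\]
Thus $Z_n$ is Lipschitz in $L^r$. Cover $U_n$ by its intersections with unit lattice cubes. The bound on $R_\Omega^{-1}$ shows that, for each integer $j$, at most $m^C$ of these cells have $\xi_t\in[j,j+1]$. If such a cell meets $\{|\xi|\ge\log m\}$, Lemma~\ref{lem:aff} bounds the affinity on it by $C\exp\{-c(\log^2m+j^2)\}$. Since $Z_n(\widehat\xi_n)\ge1$, inequality \eqref{eq:maximal} gives
\[
 P_0(|\widehat\xi_n|\ge\log m)\le Cm^C\sum_{j\in\Z}e^{-c(\log^2m+j^2)}\to0 .
\]
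The bound on $R_\Omega$ now gives consistency. It also shows that the ball $|\xi|\le\log m$ lies in $U_n$.

\textbf{Quadratic expansion.}
Let $X=\Sigma_0^{-1/2}Y$ and
\[
 E=\Sigma_0^{-1/2}\Sigma_\xi\Sigma_0^{-1/2}-I,\qquad N=(I+E)^{-1},\qquad
 E_a=\partial_aE,\qquad B_a=E_a|_{\xi=0}.
\]
Take $|\xi|\le\log m$. The first bound in \eqref{eq:deriv} controls the derivative of $\log(v^\top\Sigma_{s\xi}v)$ in $s$, for every $v\ne0$. Integrating gives $\norm E_\op\le\epsilon_n$. Whitening at $0$ instead of at $\xi$ therefore changes the norms in \eqref{eq:deriv} by a bounded factor. Taylor's formula then gives
\begin{equation}\label{eq:E}
 \norm{E_a-B_a}_\Fr+\Bigl\|E-\sum_b\xi_bB_b\Bigr\|_\Fr+\norm{N-I}_\op\le\epsilon_n .
\end{equation}
The score is $\partial_aL_n=\frac12\{X^\top NE_aNX-\tr(NE_a)\}$. By \eqref{eq:E}, its mean under $P_0$ is
\[
 -\tfrac12\tr(N^2EE_a)=-(J_n\xi)_a+O(\epsilon_n),
\]
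and $\norm{NE_aN-B_a}_\Fr\le\epsilon_n$. Put $\Delta_n=\nabla L_n(0)$ and $\mathcal R(\xi)=L_n(\xi)-\xi^\top\Delta_n+\frac12\xi^\top J_n\xi$. We have shown that $\norm{\nabla\mathcal R(\xi)}_{L^r}\le\epsilon_n$ on the ball. Since $\mathcal R(0)=0$ and $r>k$, Morrey's inequality yields
\begin{equation}\label{eq:LAN}
 \sup_{|\xi|\le\log m}|\mathcal R(\xi)|=O_\PP(\epsilon_n).
\end{equation}
Every linear combination of $\Delta_n$ is a centered Gaussian quadratic form whose variance converges and whose matrix has operator norm tending to zero. Diagonalization and Lyapunov's theorem give $\Delta_n\Rightarrow N_k(0,J)$.

\textbf{Parts (ii) and (iii).}
Let $\xi_n^*=J_n^{-1}\Delta_n=O_\PP(1)$. With probability tending to one, both $\xi_n^*$ and $\widehat\xi_n$ lie in the ball. Then $L_n(\widehat\xi_n)\ge L_n(\xi_n^*)$ and \eqref{eq:LAN} imply
\[
 (\widehat\xi_n-\xi_n^*)^\top J_n(\widehat\xi_n-\xi_n^*)\le4\sup|\mathcal R|=o_\PP(1).
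\]
This proves (ii). By \eqref{eq:E}, $J_n(\xi)_{ab}=\frac12\tr(NE_aNE_b)=(J_n)_{ab}+O(\epsilon_n)$ on the ball, which gives (iii).

\textbf{Theorem~\ref{thm:minimax}.}
Equation \eqref{eq:LAN} and the limit of $\Delta_n$ give local asymptotic normality. The lower bound is then the H\'ajek--Le Cam theorem \citep[Chapter II]{ih}. We also have $\widehat\xi_n=J^{-1}\Delta_n+o_\PP(1)$. By Le Cam's third lemma, $\widehat\xi_n-\xi_n\Rightarrow N_k(0,J^{-1})$ under $P_{\xi_n}$ for every bounded sequence $\xi_n$. Hence the MLE attains the bound.

\textbf{Part (iv).}
Apart from identifying $\lim J_n$, the argument above and the proof of Lemma~\ref{lem:aff} use coverage only through the following statement, for sequences with a homogeneous profile:
\begin{equation}\label{eq:positive}
 \liminf m^{-p}\norm{B[g_n]}_\Fr^2>0\qquad\text{if }g_n\tto g\text{ and }g\text{ is visible}.
\end{equation}
Divide $D_0$ into cubes whose side is a large multiple of $n^{-\kappa}$, and keep one location in each. These $n'\asymp n^{\kappa p}$ locations satisfy Assumption~\ref{ass:design} on $D_0$, and their scales obey $m'/m\to\kappa p$. The whitened matrix of this subdesign, for the same spectral perturbation, is $W^*B[g_n]W$ for an isometry $W$. Its Frobenius norm is therefore no larger than that of $B[g_n]$. Visibility is invariant under dilation, so Theorem~\ref{thm:whittle} for the subdesign proves \eqref{eq:positive}. Thus $cI\preceq J_n\preceq CI$, and the preceding argument applies along every subsequence on which $J_n$ converges.
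\end{proof}

\subsection{Proofs of the corollaries}

It suffices to treat convex parameter sets. Indeed, enclose the given set in a compact convex set of admissible parameters. With probability tending to one, the maximizers over the larger set lie in the smaller one, and then the two sets of maximizers agree.

\begin{proof}[Proof of Corollary~\ref{cor:rq}]
\textbf{The spectral density.}
Let $x=(\omega^\top\Lambda\omega)^{1/2}$ and $\lambda=\nu-p/2$. The spectral density is $e^\tau(2/\pi)^{1/2}x^\lambda\mathsf K_\lambda(x)$ \citep[Theorem 6.13]{wend}, where $\mathsf K_\lambda(x)=\frac12\int_\R e^{-x\cosh s+\lambda s}ds$. The substitution $Z=2\sqrt x\sinh(s/2)$ gives
\[
 \log f=\tau-x+\Bigl(\nu-\frac{p+1}2\Bigr)\log x+r(x,\lambda),\qquad
 e^{r}=\E\,\iota(Z),\qquad \iota=\frac{e^{2\lambda y}}{\cosh y},
\]
where $y=\arsinh\{Z/(2\sqrt x)\}$ and $Z$ is standard normal. Since $x\,\partial_xy=-\frac12\tanh y$, the first two derivatives of $\iota$ in $(\log x,\lambda)$ are $O\{(|y|+y^2)\iota\}$.

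For $x\ge1$, the bound $|y|\le|Z|/\sqrt x$ shows that $r$ and its first two derivatives are $O(x^{-1/2})$. For $x\le1$, we have $|y|\le|\log x|+\log(1+|Z|)$. Also $\iota(Z)\le|Z|^C\iota(Z')$ when $|Z|\ge2$ and $Z'\in\sgn(Z)[1,2]$. So in this range the first two derivatives of $r$ are $O(1+\log^2x)$. On $(0,1]$ the standard bounds $c\le x^\lambda\mathsf K_\lambda(x)\le Cx^{2(\lambda\wedge0)}(1+|\log x|)$ hold. This verifies Assumption~\ref{ass:family}(i), with $Q_\theta=(\zeta^\top\Lambda\zeta)^{1/2}$.

\textbf{Scores and identification.}
Take $\theta=(\Lambda,\nu,\tau)$ and $R_\Omega h=(h_\Lambda/\Omega,\ h_\nu,\ h_\tau-h_\nu\log\Omega)$. Then
\[
 G_\Omega=-\frac{\zeta^\top h_\Lambda\zeta}{Q_\theta+Q_0}+h_\nu\log Q_0+h_\tau
 +\Bigl(\nu-\frac{p+1}2\Bigr)\log\frac{Q_\theta}{Q_0}
 +r(\Omega Q_\theta,\lambda)-r(\Omega Q_0,\lambda_0).
\]
The derivative bounds in Assumption~\ref{ass:family}(ii) follow, and $h^\top\gamma$ is the expression in braces in the corollary.

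For (iii), pass to a subsequence along which $h_i/|h_i|\to e$, $\theta_i\to\theta_*$, and $|h_i|$ converges in $(0,\infty]$. Since $|\log(Q_\theta/Q_0)|\le C|h|/\Omega$,
\[
 \frac{G_{\Omega_i}(h_i,\zeta)}{|h_i|}\to
 -\frac{\zeta^\top e_\Lambda\zeta}{Q_{\theta_*}+Q_0}+e_\nu\log Q_0+e_\tau
\]
locally uniformly off the origin. The limit is even and real analytic off the origin. It is not identically zero, because $s$, $\log s$, and $1$ are linearly independent along a ray. Its zero set is therefore pluripolar, which proves (iii). The same argument shows that $e^\top\gamma$ is visible. The claim about $\widehat\sigma^2$ holds because $\log\sigma^2-\tau$ is a smooth function of $(\Lambda,\nu)$.

\textbf{The measure for $p=1$.}
Take $D=[-L/2,L/2]$ and $b=a\coth\{\pi L/(2l)\}$. The equation
\[
 \cosh\frac{2\pi W(z)}l=\cosh\frac{\pi L}l-\frac{2a^2}{\varkappa^2z^2}
\]
defines a conformal map $W$ from the first quadrant onto $\{\re W>0,\ 0<\im W<l/2\}$. Let $V$ be the harmonic function of $z=x+iy$ with $V_y+iV_x=W$ and $V(0)=0$. Extend it evenly in $x$ and in $y$. On the imaginary axis $V_x=0$, so $V$ is harmonic off $\R$. The boundary values from above are
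\[
 \begin{array}{ll}
 V_x=l/2,\quad V_y>0&\text{on }(0,a),\\
 0<V_x<l/2,\quad V_y=0&\text{on }(a,b),\\
 V_x=0,\quad V_y>0&\text{on }(b,\infty).
 \end{array}
\]
Integrating the inverse function of $V_x$ gives
\[
 V(b)=\frac{la}{2\pi}\int_0^\pi\{1-\varkappa^2\cos^2(s/2)\}^{-1/2}ds
 =\frac{la\,\mathbf K(\varkappa)}\pi=\frac12 .
\]
Also $W=L/2+O(|z|^{-2})$, so $V=L|y|/2+O(1)$. Thus $V$ is a competitor for the obstacle $l|x|\wedge1$. It touches the obstacle on $[-a,a]\cup\{x\in\R:|x|\ge b\}$ and is harmonic off that set. By the maximum principle, $V$ is the envelope. Its Monge--Amp\`ere measure is $\pi^{-1}V_y\,dx$, and $la<1<lb$. Solving for $V_y$ on $(0,a)$ gives \eqref{eq:rq-density}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Relabelings and sign changes form a finite group of orthogonal maps. Choose the enclosing convex set invariant under this group. Let $\Theta$ consist of its points that are at least as near to $\theta_0$ as to any other point in the orbit of $\theta_0$. Then $\Theta$ is convex, meets every orbit in the enclosing set, has $\theta_0$ in its interior, and contains no other point of the orbit of $\theta_0$.

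Assumption~\ref{ass:family}(i) holds with $Q_\theta=\min_j\zeta^\top\Lambda_j\zeta/2$. Let $R_\Omega$ multiply the coordinates $(\tau_j,\beta_j,\Lambda_j)$ by $(1,\Omega^{-1},\Omega^{-2})$. Each exponent in \eqref{eq:mixture}, evaluated at $\Omega\zeta$, is then affine in $h$, with gradient $(1,s\zeta,-\zeta\zeta^\top/2)$ in its own block. The first two derivatives of $G_\Omega$ are a weighted mean and covariance of these gradients, so they are $O(1+|\zeta|^4)$.

Off an algebraic set, a single term dominates as $\Omega\to\infty$ and $h\to0$. On the cone where $\zeta^\top\Lambda_{0j}\zeta$ is the smallest of the quadratic forms,
\[
 e^\top\gamma=e_{\tau_j}+\sgn(\beta_{0j}\cdot\zeta)\,e_{\beta_j}\cdot\zeta-\tfrac12\zeta^\top e_{\Lambda_j}\zeta .
\]
These cones are nonempty and disjoint. This proves (ii) and shows that $J_0$ is block diagonal.

For (iii), list the exponents at $\Omega_i\zeta$ as $P_{i,a}(\zeta)$ for $\theta_i=\theta_0+R_{\Omega_i}h_i$, and as $P^0_{i,a}(\zeta)$ for $\theta_0$. They are polynomials of degree two. Along a subsequence, each difference of two of them either converges to a polynomial or diverges to $\pm\infty$ locally uniformly off an algebraic set. Hence $\tanh(G_{\Omega_i}/2)\tto g$, where $g$ is real analytic off the zero set of a nonzero polynomial. Every open cone contains a convex sector that avoids this zero set: choose a direction in which the lowest homogeneous part of the polynomial is nonzero.

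Suppose that $g$ is not visible. For each true term $a$, take such a sector on which this term dominates the other true terms. There $g\equiv0$, so
\[
 \sum_{a'}\exp(P_{i,a'}-P^0_{i,a})\to1 .
\]
Hence $P_{i,a'}-P^0_{i,a}$ converges as a polynomial for at least one $a'$. Differences of distinct true exponents are unbounded, so no $a'$ serves two values of $a$. The two lists have the same length, so exactly one $a'$ serves each $a$, and the display forces $P_{i,a'}-P^0_{i,a}\to0$. Thus $\theta_i$ converges to a point in the orbit of $\theta_0$, which must be $\theta_0$. It follows that $a'=a$ and $h_i\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rbf}]
Rescale space so that $l_0=1$. By \eqref{eq:projection} below, $\mu_Q$ is the limit of the measures $m^{-p}\sum_{|a|\le m}\prod_k\mathsf h_{a_k}(\omega_k)^2\,d\omega$ under the map $\omega\mapsto\omega/\sqrt m$. Here $\mathsf h_j$ are the orthonormal Hermite functions for the weight $e^{-\omega^2/2}$.

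They satisfy $\omega\mathsf h_j=\sqrt{j+1}\,\mathsf h_{j+1}+\sqrt j\,\mathsf h_{j-1}$. So, when $j/m\to y$, the moments of $\omega/\sqrt m$ under $\mathsf h_j^2$ converge to those of $2\sqrt y\cos U$, with $U$ a uniform angle. The points $a/m$ equidistribute in the simplex. Therefore $p!\,\mu_Q$ is the law of $2\re W$, where $W$ is uniform on the unit ball of $\CC^p$. Under this law,
\[
 \E|\zeta|^2=\frac{2p}{p+1},\qquad\E|\zeta|^4=\frac{4p}{p+1}.
\]
We have $\tau=\log\sigma^2+p\log l+\text{const}$. In the coordinates $(\log\sigma^2,m\log l)$, the limiting score is thus $(1,-|\zeta|^2)$, and the limiting information is
\[
 \frac1{2\,p!}\begin{pmatrix}1&-\frac{2p}{p+1}\\[2pt]-\frac{2p}{p+1}&\frac{4p}{p+1}\end{pmatrix}.
\]
Its inverse is the stated matrix. Corollary~\ref{cor:mix} and the delta method finish the proof.
\end{proof}

\section{Proofs of the lemmas in Appendix~\ref{app:lemmas}}\label{app:proofs}

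Define $T:L^2(\R^p)\to\CC^n$ by $(Tu)_j=\int e^{i\omega\cdot x_j}\sqrt f\,u\,d\omega$. Then $T^*v=\sqrt f\,\phi_v$ and $TT^*=S[f]$.

\subsection{Proof of Lemma~\ref{lem:poly}}

\begin{proof}
For large $k_0$, \eqref{eq:class} bounds the integral outside $\mathcal B$ by $n^{-11}$, and $\mathcal B$ contains $[-\Omega,\Omega]^p$. On $\mathcal B$, the Taylor remainder is at most $\{Ck_0(\log n)^{1/\alpha}/d\}^{d+1}$. If $\alpha=1$, this is at most $n^{-6}$ for large $k_1$. If $\alpha>1$, it equals $n^{-k_1/2+o(1)}$. Since $\int w(\omega/\Omega)^qf\le C(\log m)^q$, we obtain \eqref{eq:taylor}.

The lower bound in \eqref{eq:class} and (P1), applied on the rescaled cube, give \eqref{eq:cube}. Taking $\rho=\Omega$ and using (P2),
\[
 |P(\Omega\zeta)|\le\exp\{Cm+Cm\log(1+|\zeta|)\}.
\]
For $|\zeta|\ge1$ we also have $f(\Omega\zeta)\le Ae^{-m|\zeta|^\alpha/A}$. This proves \eqref{eq:range} for large $k_2$.
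\end{proof}

\subsection{Proof of Lemma~\ref{lem:norms}}

\begin{proof}
We have $B[g]=Wg(\cdot/\Omega)W^*$, where $W=\Sigma^{-1/2}T$ is a contraction. Hence $B[g]^2\preceq B[g^2]$ and $\norm{B[g]}_\op\le\norm g_\infty$. Splitting $g$ into its positive and negative parts gives the trace norm bound.

Call $v$ a unit vector if $v^*\Sigma v=1$, and put $P_v(\omega)=\sum_jv_j\mathrm e_d(-i\omega\cdot x_j)$. A unit vector has $|v|\le C$. By \eqref{eq:taylor},
\begin{equation}\label{eq:Pv}
 \int|\phi_v-\mathbf 1_{\mathcal B}P_v|^2w(\omega/\Omega)^qf\le Cn^{-9},\qquad
 \int_{\mathcal B}|P_v|^2f\le3 .
\end{equation}
For every $\Sigma$-orthonormal basis $(v_j)$ of $\CC^n$,
\begin{equation}\label{eq:basis}
 m^p\int g\,d\mu_n=\sum_j\int g(\omega/\Omega)\,|\phi_{v_j}|^2f\,d\omega .
\end{equation}
The space $\{v:P_v=0\}$ has codimension at most $Cm^p$, and we use bases that extend a basis of this space. By \eqref{eq:Pv}, its basis vectors contribute $O(n^{-8})$ in total when $|g|\le w^q$. In particular, $\mu_n(\R^p)\le C$.

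\textbf{Extreme frequencies.}
Let $\mathcal O=\{|\omega|\le m^{-k_3}\}\cup\{|\omega|\ge k_2\Omega\}$. Use \eqref{eq:cube} with $\rho=1$ on the first part, and \eqref{eq:range} on the second. For large $k_3$, they give $\int_{\mathcal O}w(\omega/\Omega)^q|\phi_v|^2f\le C$ for every unit vector. So $\mathcal O$ contributes $O(1)$ to $\int w^q\,d\mu_n$. Off $\mathcal O$, we have $w(\omega/\Omega)\le C\log m$. This proves the bound on $\norm{B[w^q]}_\op$.

\textbf{Small balls.}
Let $1/\Omega\le\delta\le1$ and $\rho=\sqrt\delta\,\Omega$. Then $\rho^\alpha\le m\sqrt\delta$ and $m\sqrt\delta\ge\sqrt m$. By \eqref{eq:cube} and (P2), every unit vector satisfies $|P_v|\le e^{Cm\sqrt\delta}$ on the complex ball of radius $2\delta\Omega$.

Let $k_4$ be large, and suppose that $P_v$ vanishes at $0$ to order $\lceil k_4m\sqrt\delta\rceil$. The Schwarz lemma then gives $|P_v|\le m^{-p}$ for $|\omega|\le\delta\Omega$. The vectors with this vanishing property form a space of codimension at most $C(m\sqrt\delta)^p$ that contains $\{v:P_v=0\}$. Use \eqref{eq:basis} with a basis adapted to both spaces. It gives
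\[
 m^p\mu_n(|\zeta|\le\delta)\le C(m\sqrt\delta)^p+Cm^p\,m^{-2p}+Cn^{-8}.
\]
Thus $\mu_n(|\zeta|\le\delta)\le C\delta^{p/2}$. Summing over dyadic shells bounds $\int w^q\,d\mu_n$ on $1/\Omega\le|\zeta|\le k_2$. The remaining region $m^{-k_3}\le|\omega|\le1$ contributes at most $C\Omega^{-p/2}(\log m)^q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:support}}

\begin{proof}
Let $V=V_Q$ if $\alpha>1$, and $V=V_{Q\wedge1}$ if $\alpha=1$.

\textbf{Sectors.}
For small $\lambda>0$ and each coordinate $k$, the following functions are competitors:
\[
 \lambda\mathfrak g(z_k)\quad(\alpha>1),\qquad
 \lambda\Bigl\{\int_0^1\mathfrak g(z_k/\rho)\,d\rho+\log\Bigl|\frac{\sin z_k}{z_k}\Bigr|\Bigr\}\quad(\alpha=1).
\]
Indeed, $\mathfrak g(x_k)\le|x|^\alpha$ on $\R^p$. The expression in braces is at most $C+|\im z_k|$ everywhere, and at most $C|x_k|$ on $\R^p$. Since $\mathfrak g\ge\arsinh|\im z|$, we obtain
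\[
 V(z)\ge\ell_\epsilon|\im z|-C\epsilon^2\qquad\text{for }|z|\le2\epsilon
\]
and small $\epsilon$. Here $\ell_\epsilon=c$ if $\alpha>1$, and $\ell_\epsilon=c\log(1/\epsilon)$ if $\alpha=1$.

Suppose that some sector has mass zero. By (M2), there are a real unit vector $\zeta$ and $a\in(0,1)$ such that, for all small $\epsilon$, $(dd^cV)^p$ vanishes near the complex ball $|z-\epsilon\zeta|\le a\epsilon$. On the boundary of this ball, the pluriharmonic function
\[
 \frac{\ell_\epsilon}{2a\epsilon}\Bigl\{a^2\epsilon^2-\re\sum_k(z_k-\epsilon\zeta_k)^2\Bigr\}-C\epsilon^2
\]
equals $\ell_\epsilon|\im z|^2/(a\epsilon)-C\epsilon^2$, which is at most $V$. By (M1), at the center,
\[
 \tfrac12a\epsilon\,\ell_\epsilon-C\epsilon^2\le V(\epsilon\zeta)\le A\epsilon^\alpha/2 .
\]
This is false for small $\epsilon$ in both cases.

\textbf{The level set.}
Let $\alpha=1$ and $Q(\zeta)=1$. The function $v(s)=2V((1+s)\zeta)-1$ is subharmonic on $\CC$. It satisfies $v(s)\le C|\im s|$ by \eqref{eq:PL}, and $v(x)\le x$ on $[-1,0]$ by homogeneity. For nonreal $s$ with $|s|<1$, Poisson's inequality in a half-plane gives
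\[
 v(s)\le C|\im s|+\frac{|\im s|}\pi\int_{-1}^0\frac{x\,dx}{|s-x|^2}
 \le|\im s|\Bigl(C-\frac1{4\pi}\log\frac1{|s|}\Bigr).
\]
Averaging over a small circle gives $v(0)<0$. So $2V<Q\wedge1$ on $\{Q=1\}$, and (M2) applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conv}}

\begin{proof}
For small $|s|$, the functions $f_{n,s}=f_n\exp\{smg(\cdot/\Omega)\}$ satisfy \eqref{eq:class} with a larger $A$ and have profile $Q-sg$. We use two elementary facts. First, if differentiable convex functions converge near $0$ to a function that is differentiable at $0$, then their derivatives at $0$ converge. Second, if a sequence with a profile is replaced by $1$ on $|\omega|\le1$, then by \eqref{eq:class} the convergence to its profile becomes locally uniform on all of $\R^p$.

\medskip
\textbf{Case $\alpha>1$.}

\textbf{Step 1: comparison with a polynomial projection.}
Let $M=T^*\Sigma^{-1}T$. Then $0\preceq M\preceq I$ and $\tr B[g]=\tr\{g(\cdot/\Omega)M\}$. Let $\Pi_j$ be the orthogonal projection onto $\sqrt{f_n}\,\mathcal P_j$. We claim that
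\begin{equation}\label{eq:projection}
 \norm{M-\Pi_m}_1=o(m^p).
\end{equation}
Fix $\epsilon\in(0,1)$. Put $m_\pm=\lfloor(1\pm\epsilon)m\rfloor$ and $r_x(\omega)=e^{-i\omega\cdot x}-\mathrm e_{m_+}(-i\omega\cdot x)$. The choice of $m$ gives
\[
 (m/\Omega)^{2m}=n^{1+o(1)},\qquad e^{Cm}=n^{o(1)}.
\]
By \eqref{eq:class}, $\int|\omega|^{2j}f_n\le e^{Cj}j^{2j/\alpha}$. Taylor's and Stirling's formulas therefore give
\begin{equation}\label{eq:rem}
 \sum_j\int|r_{x_j}|^2f_n\le ne^{Cm}(\Omega/m)^{2m_+}=n^{-\epsilon+o(1)}.
\end{equation}
Since $M\preceq T^*T/t_-$, it follows that $\tr\{M(I-\Pi_{m_+})\}\to0$.

Conversely, let $P=\sum_aP_a\omega^a\in\mathcal P_{m_-}$ satisfy $\int|P|^2f_n=1$. By \eqref{eq:cube} and (P2), $|P_a|\le e^{Cm}\Omega^{-|a|}$. For $\pi\in\mathcal P_{m_+}$, the bound $a!\le m^{|a|}$, (P2), and \eqref{eq:norming} yield
\[
 |[P(i\partial)\pi](0)|\le e^{Cm}(m/\Omega)^{m_-}\norm\pi_D
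 \le n^{-\epsilon/2+o(1)}\Bigl(\sum_j|\pi(x_j)|^2\Bigr)^{1/2}.
\]
Hence there is a vector $v$ with $|v|\le n^{-\epsilon/2+o(1)}$ such that $[P(i\partial)\pi](0)=\sum_jv_j\pi(x_j)$ for all $\pi\in\mathcal P_{m_+}$. Taking $\pi(x)=\mathrm e_{m_+}(-i\omega\cdot x)$ gives $P=\phi_v-\sum_jv_jr_{x_j}$. For $u=\sqrt{f_n}P$, we conclude from \eqref{eq:rem} that
\[
 \langle u,(I-M)u\rangle=\min_{v'}\bigl\{\norm{u-T^*v'}^2+t_n|v'|^2\bigr\}=o(1),
\]
uniformly in $P$. Thus $\tr\{(I-M)\Pi_{m_-}\}=o(m^p)$.

The ranks of $\Pi_{m_\pm}$ differ from that of $\Pi_m$ by $O(\epsilon m^p)$. Since $\epsilon$ is arbitrary, both $a_n=\tr\{M(I-\Pi_m)\}$ and $a_n'=\tr\{(I-M)\Pi_m\}$ are $o(m^p)$. Write $M-\Pi_m=M(I-\Pi_m)-(I-M)\Pi_m$. By the Cauchy--Schwarz inequality, its trace norm is at most $(a_n\tr M)^{1/2}+(a_n'\tr\Pi_m)^{1/2}$. Both traces are $O(m^p)$, which proves \eqref{eq:projection}.

\textbf{Step 2: the Gram determinant.}
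Put
\[
 \Psi_n(s)=\log\det\Bigl(\int(\omega/\Omega)^{a+b}f_{n,s}\,d\omega\Bigr)_{|a|,|b|\le m}.
\]
Andr\'eief's identity writes $e^{\Psi_n}$ as a Laplace transform in $s$. So $\Psi_n$ is convex, and $\Psi_n'(0)=m\tr\{g(\cdot/\Omega)\Pi_m\}$.

For a large fixed cube $\mathcal K$, uniformly in $P\in\mathcal P_m$,
\[
 \int|P|^2f_{n,s}\,d\omega=e^{o(m)}\int_{\mathcal K}|P(\Omega\zeta)|^2e^{-m(Q-sg)}\,d\zeta .
\]
Indeed, by \eqref{eq:range}, the region outside $\Omega\mathcal K$ carries at most half of the left side. By (P1) and \eqref{eq:class}, replacing $f_{n,s}$ by $1$ on the unit ball costs a factor $m^{O(1)}$. After that, the two weights agree on $\Omega\mathcal K$ up to $e^{o(m)}$.

For large $\mathcal K$, the envelopes of $Q-sg$ over $\mathcal K$ and over $\R^p$ coincide. This is because the constraint on the unit cube already forces $u\le C+\log^+|z|$. Hence (M3) gives
\[
 m^{-p-1}\{\Psi_n(s)-\Psi_n(0)\}\to\int_0^s\!\!\int g\,d\MA(Q-s'g)\,ds'.
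\]
The limit has derivative $\int g\,d\mu_Q$ at $0$. Together with \eqref{eq:projection}, this proves the lemma for $\alpha>1$.

\medskip
\textbf{Case $\alpha=1$.}

Put $\Psi(f)=\log\det(I+S[f]/t_n)$. In Steps 1--3 we find the limit of $m^{-p-1}\Psi(f_n)$ for a profile $Q$ that need not be homogeneous. Let $\psi=(1-Q)_+$.

By \eqref{eq:taylor}, the eigenvalues of $S[f]$ beyond the first $Cm^p$ have sum at most $n^{-9}$. By \eqref{eq:cube} and \eqref{eq:Pv}, replacing $f_n$ by $1$ on the unit ball changes $\Sigma$ by a factor $m^{O(1)}$ in the Loewner order. So it changes $\Psi$ by $O(m^p\log m)$. We make this replacement in Steps 1--3.

\textbf{Step 1: comparison with a coarse grid.}
Choose increasing rational polytopes $D_j$ with $(1-1/j)D\subset D_j\subset D$. Choose integers $N_j\ge j^2$, each dividing the next, such that $N_jD_j$ is a lattice polytope. Let $T_j$ and $S_j$ be the analogues of $T$ and $S[f_n]$ for the grid $X_j=D_j\cap(mN_j)^{-1}\Z^p$.

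Every point of $(1-2/j)D$ lies in a grid cube inside $D_j$ with at least $cjm$ steps per side. For large $j$, (P2) and a coordinatewise application of (P3) give
\[
 \norm P_D\le Ce^{Cm/\sqrt j}\norm P_{X_j},\qquad P\in\mathcal P_d .
\]
Let $u\in L^2$ have norm one. By \eqref{eq:taylor}, the function $x\mapsto\int e^{i\omega\cdot x}\sqrt{f_n}\,u\,d\omega$ is within $n^{-5}$ of some $P_u\in\mathcal P_d$ on $D$. Here $n^{o(1)}=e^{o(m)}$. So, by \eqref{eq:norming} and the last display, both $1+|Tu|^2/t_n$ and $1+n|T_ju|^2$ agree with $1+n\norm{P_u}_D^2$ up to a factor $\exp\{Cm/\sqrt j+o(m)\}$.

The min--max principle transfers this comparison to the ordered eigenvalues of $I+T^*T/t_n$ and $I+nT_j^*T_j$. For both operators, the eigenvalues beyond the first $Cm^p$ contribute $o(1)$ to the log determinant. Therefore
\begin{equation}\label{eq:grid}
 \limsup_n m^{-p-1}\bigl|\Psi(f_n)-\log\det(I+nS_j)\bigr|\le C/\sqrt j .
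\end{equation}

\textbf{Step 2: the Toeplitz determinant.}
Put $z_k=e^{-i\zeta_k/N_j}$. Up to transposition, $I+nS_j$ is the Gram matrix of the monomials $z^a$, $a\in mN_jD_j\cap\Z^p$, on the torus with weight
\[
 1+n(2\pi mN_j)^p\sum_{b\in\Z^p}f_n\bigl(m(\zeta+2\pi N_jb)\bigr).
\]
For each large fixed $j$, this weight is $\exp\{m\psi^{(j)}+o(m)\}$ uniformly, where $\psi^{(j)}$ is the $2\pi N_j$-periodization of $\psi$. Since $\mathcal D_m(0)=0$, (M3) shows that $m^{-p-1}\log\det(I+nS_j)$ has a limit $\mathcal E_j(\psi)$. It also shows that, for nonnegative $\psi_0,\psi_1\in C_c(\R^p)$ and $\psi_s=(1-s)\psi_0+s\psi_1$,
\begin{equation}\label{eq:Ej}
 \mathcal E_j(\psi_1)-\mathcal E_j(\psi_0)
 =\frac1{p!}\int_0^1\!\!\int(\psi_1-\psi_0)\,(dd^cV^{(j)}[\psi_s])^p\,ds,\qquad\mathcal E_j(0)=0.
\end{equation}
Here $V^{(j)}[\psi]$, lifted to $\zeta\in\CC^p$, is the envelope of the periodic psh functions with $u\le H_{D_j}(\im\zeta)+O(1)$ and $2u\le-\psi^{(j)}$ on $\R^p$. The word periodic can be dropped. Indeed, the envelope of all such functions is periodic, and it satisfies both constraints by \eqref{eq:PL} and (M2).

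\textbf{Step 3: removing the grid.}
The sets $D_j$ increase and the functions $\psi^{(j)}$ decrease. So $V^{(j)}[\psi]$ increases in $j$ and is at most $V_{-\psi}$. Let
\[
 \chi(\zeta)=\sum_k\log\Bigl|\frac{\sin\eta\zeta_k}{\eta\zeta_k}\Bigr|,
\]
with $\eta>0$ so small that $\chi\le H_D(\im\zeta)/2$. On $\R^p$, $\chi$ is nonpositive and tends to $-\infty$ at infinity. For $\epsilon\in(0,1)$, consider
\[
 u=(1-\epsilon)V_{-\psi}+\epsilon\chi-\epsilon\norm\psi_\infty .
\]
It satisfies $u\le(1-\epsilon/2)H_D(\im\zeta)$, and $2u\le-\psi+2\epsilon\chi$ on $\R^p$. For large $j$, it is therefore one of the functions defining $V^{(j)}[\psi]$. Letting $j\to\infty$ and then $\epsilon\downarrow0$ shows that $V^{(j)}[\psi]\uparrow V_{-\psi}$ almost everywhere.

By (M1) and dominated convergence, we may pass to the limit in \eqref{eq:Ej}. Note that $V_{1-\psi}=V_{-\psi}+1/2$. Combined with \eqref{eq:grid}, this gives $m^{-p-1}\Psi(f_n)\to\mathcal E(\psi)$, where
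\begin{equation}\label{eq:energy}
 \mathcal E(\psi_1)-\mathcal E(\psi_0)=\int_0^1\!\!\int(\psi_1-\psi_0)\,d\MA(1-\psi_s)\,ds .
\end{equation}

\textbf{Step 4: differentiation.}
Return to the original $f_n$, whose profile $Q$ is homogeneous. Expand $\det(I+S[f_{n,s}]/t_n)$ in principal minors and apply Andr\'eief's identity to each. This shows that $s\mapsto m^{-p-1}\Psi(f_{n,s})$ is convex. Its derivative at $0$ is $\int g\,d\mu_n$, and it converges to $\mathcal E((1-Q+sg)_+)$.

The quotients $s^{-1}\{(1-Q+sg)_+-(1-Q)_+\}$ are bounded by $|g|$. As $s\to0$, they converge to $g\mathbf 1_{\{Q<1\}}$ locally uniformly off $\{Q=1\}$. That set is $\MA(Q\wedge1)$-null by Lemma~\ref{lem:support}. By \eqref{eq:energy} and the weak continuity of $\MA$, the limit function has derivative $\int g\,d\mu_Q$ at $0$. This proves the lemma for $\alpha=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:aff}}

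\begin{proof}
Let $\xi$ correspond to $(\theta,t)$, and put $h=m^{-p/2}\xi'$. Define $\Sigma$ and $B[\cdot]$ at the midpoint, with spectral density $(f_\theta+f_{\theta_0})/2\in\mathcal F$ and nugget $(t+t_0)/2$. Put
\[
 g=\tanh\{G_\Omega(h,\cdot)/2\},\qquad W=B[g]+\tfrac12(t-t_0)\Sigma^{-1}.
\]
The two covariance matrices are $\Sigma^{1/2}(I\pm W)\Sigma^{1/2}$. Gaussian integration gives
\[
 -\log\Aff(P_\xi,P_0)=-\tfrac14\log\det(I-W^2)\ge\tfrac14\norm W_\Fr^2 .
\]
By Lemma~\ref{lem:norms}, $|\tr(B[g]\Sigma^{-1})|\le Cm^p$. Together with \eqref{eq:nugget}, this yields
\[
 \norm W_\Fr^2\ge\norm{B[g]}_\Fr^2+c\,\xi_t^2-Cm^{2p}/n .
\]
It remains to prove that $\norm{B[g]}_\Fr^2\ge cm^p\min(1,|h|^2)$ uniformly in $(\theta,t)$.

If this fails, there is a sequence with $h_n\ne0$ along which $m^{-p}\norm{B[\tilde g_n]}_\Fr^2\to0$, where $\tilde g_n=g_n/\min(1,|h_n|)$. We may assume that $\theta_n\to\theta_*$. The midpoint densities then have the homogeneous profile $Q_{\theta_*}\wedge Q_{\theta_0}$. After passing to a further subsequence, there are two cases.

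If $h_n\to0$ and $h_n/|h_n|\to e$, then Assumption~\ref{ass:family}(ii) gives $\tilde g_n\tto e^\top\gamma/2$, which is visible. If $\min(1,|h_n|)$ has a positive limit, then Assumption~\ref{ass:family}(iii) gives a visible limit along a subsequence. In both cases Theorem~\ref{thm:whittle} shows that $m^{-p}\norm{B[\tilde g_n]}_\Fr^2$ has a positive limit, a contradiction.
\end{proof}

\end{document}
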